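# A Direct Convergence Proof for Predictive Modular Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the theorem of Kehagias and Petridis that the posterior probability in a predictive modular neural network (PREMONN) concentrates on the best predictors. The posterior odds are summed over time, and one inequality shows that the sum is finite. No ergodic theorem or maximal inequality is used, and no $\epsilon$ is chosen. The only limit theorem needed is dominated convergence. The argument covers nonlinear predictors, linear predictors and multiplicative credit functions. It also accounts for a normalizing constant omitted in the original proof.

## 1 Introduction

Consider a time series $y_t$ and $K$ modules, each of which predicts the next observation from the recent past. Every module holds a posterior probability, which is revised after each observation according to its prediction error. The problem is to show that the best modules eventually hold all the probability.

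For example, each module may be trained on a different signal source, so that the most probable module classifies the signal. This is the PREMONN architecture (Kehagias & Petridis, 1997; henceforth KP), which descends from the partition algorithm (Hilborn & Lainiotis, 1969). The main result of KP, their Theorem 1, establishes convergence for ergodic, square integrable series, even when no module is correct. Related results for general parameter spaces appear in (Berk, 1966; Shalizi, 2009).

The usual proof writes the odds of two modules as a product and quotes the pointwise ergodic theorem (Birkhoff, 1931). That citation contains the whole difficulty, so a fair comparison must include its proof. Short proofs of the ergodic theorem use coverings of orbits (Katznelson & Weiss, 1982; Keane & Petersen, 2006), mass transport (Chin, 2022), or a recursion for the running maximum or minimum of partial sums (Garsia, 1965; Katok & Hasselblatt, 1995; Fitzsimmons, 2021). The last method is the simplest earlier route known to me. It has two stages: the odds are shown to be bounded, and this fact is then applied to a perturbed sequence to show that they vanish.

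The proof given here has one stage. It keeps Garsia's idea of taking expectations in a one-step recursion, but applies it to the *sum of the odds*. The sum turns out to be finite, so its terms tend to zero.

Section 2 fixes the setting. The convergence theorem is stated for nonlinear modules in Section 3, for linear modules in Section 4 and for multiplicative credit functions in Section 5. Section 6 compares the argument with earlier ones, and Section 7 concludes. The proofs are in the Appendix.

## 2 Bayesian Time Series Classification

The observations may be scalars or vectors, and each module uses the last $N$ of them. The series is indexed from time $1-N$, so that the first prediction is made at time 1.

Take the probability space to be the space of sample paths, and let $T$ be the shift, so that $y_t\circ T=y_{t+1}$. As usual, the series is called *ergodic* if $T$ preserves probability and every event $B$ with $T^{-1}B=B$ has probability 0 or 1.

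At time $t$, module $k$ assigns a positive likelihood $e^{-\lambda_t^k}$ to the observation $y_t$. Call $\lambda_t^k$ its *loss*. Starting from a probability vector $(p_0^1,\dots,p_0^K)$, Bayes' rule gives

$$p_t^k=\frac{p_{t-1}^k\,e^{-\lambda_t^k}}{\sum_{j=1}^K p_{t-1}^j\,e^{-\lambda_t^j}}. \tag{1}$$

The series is assigned to a module that maximizes $p_t^k$. The proofs allow the priors to depend on the sample path. Hence, if the first $N$ predictions are made from arbitrary initial values, one may simply start at time $N$ with priors $p_N^k$.

## 3 Nonlinear Prediction Modules

The prediction and the error of module $k$ are

$$y_t^k=f(y_{t-1},\dots,y_{t-N};\theta_k),\qquad e_t^k=y_t-y_t^k .$$

Its likelihood is $C_k\exp(-|e_t^k|^2/2\sigma_k^2)$, where $\sigma_k$ and $C_k$ are arbitrary positive constants. Thus

$$\lambda_t^k=\frac{|e_t^k|^2}{2\sigma_k^2}-\log C_k. \tag{2}$$

This only specifies the update. The actual errors need not be Gaussian.

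**Theorem 1** *Let $p_t^k$ be given by (1) and (2), and assume the following.*

**A1** *The series $y_t$ is ergodic and $E|y_t|^2<\infty$.*

**A2** *Each function $f(\cdot\,;\theta_k)$ is measurable.*

**A3** *$E|y_t^k|^2<\infty$ for each $k$.*

**A4** *Each prior $p_0^k$ is positive.*

*Put*

$$D_k\doteq\frac{E|e_t^k|^2}{\sigma_k^2}-2\log C_k. \tag{3}$$

*Let $\mathcal K_0$ be the set of indices that minimize $D_k$, and let $\mathcal K_1$ be its complement. Then, with probability 1,*

$$\lim_{t\to\infty}\frac{p_t^k}{p_t^l}=0\qquad\text{for all }k\in\mathcal K_1,\ l\in\mathcal K_0, \tag{4}$$

$$\lim_{t\to\infty}\sum_{k\in\mathcal K_0}p_t^k=1,\qquad \lim_{t\to\infty}\sum_{k\in\mathcal K_1}p_t^k=0. \tag{5}$$

*In fact, the ratios in (4) are summable over $t$.*

With equal $C_k$ and arbitrary $\sigma_k$, this is Theorem 1 of KP for the update analyzed in their proof, their equation (27). It is also their theorem for normalized Gaussian likelihoods with a common variance.

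If $C_k=1/(\sqrt{2\pi}\sigma_k)$ and the variances differ, the term $-2\log C_k$, which is absent in KP, is necessary. To see this, let the $y_t$ be independent fair signs, let two modules both predict 0, and take $\sigma_1=1$, $\sigma_2=2$ and equal priors. Module 2 minimizes $E|e_t^k|^2/\sigma_k^2$, yet $p_t^2/p_t^1=(e^{3/8}/2)^t\to0$. Theorem 1 above covers the update both with and without normalization.

The exponential rate obtained in KP's proof also follows. Fix $k\in\mathcal K_1$, $l\in\mathcal K_0$ and $0<c<(D_k-D_l)/2$. Multiplying $C_k$ by $e^c$ leaves $\mathcal K_0$ unchanged and multiplies $p_t^k/p_t^l$ by $e^{ct}$. Hence $e^{ct}p_t^k/p_t^l\to0$ with probability 1.

## 4 Linear Prediction Modules

Now let $y_t$ be the stationary solution of

$$y_t=A'Y_t+w_t,$$

where $A=[a_1\dots a_N]'$, $Y_t=[y_{t-1}\dots y_{t-N}]'$ and $w_t$ is centered Gaussian white noise. Module $k$ predicts $y_t^k=A_k'Y_t$. Write $R\doteq E(Y_tY_t')$.

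**Theorem 2** *Let $p_t^k$ be given by (1) and (2), with $C_k=1/(\sqrt{2\pi}\sigma_k)$, and assume the following.*

**B1** *All roots of $z^N-a_1z^{N-1}-\dots-a_N$ lie in the open unit disk.*

**B2** *Each prior $p_0^k$ is positive.*

**B3** *The $\sigma_k$ are all equal.*

*Let $\mathcal K_0$ be the set of indices that minimize $(A-A_k)'R(A-A_k)$, and let $\mathcal K_1$ be its complement. Then (4) and (5) hold with probability 1.*

Thus the selected modules are those whose coefficients are nearest to $A$, as measured by $R$. This is a special case of Theorem 1.

## 5 Decision Module

The multiplicative credit function of KP is the update (1) with $\lambda_t^k=F(e_t^k)$.

**Theorem 3** *For this update, assume the following.*

**C1** *The series $y_t$ is ergodic and bounded.*

**C2** *Each function $f(\cdot\,;\theta_k)$ is continuous.*

**C3** *$F$ is continuous and nonnegative.*

**C4** *Each prior $p_0^k$ is positive.*

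*Let $\mathcal K_0$ be the set of indices that minimize $EF(e_t^k)$, and let $\mathcal K_1$ be its complement. Then (4) and (5) hold with probability 1.*

KP also assume that $F$ is increasing, which is not needed. Their additive credit functions are built from time averages of bounded ergodic sequences. The convergence of such averages is recovered from Theorem 1 in the next section.

## 6 Comparison with Earlier Proofs

### 6.1 The Ergodic Theorem

Theorem 1 implies Birkhoff's theorem for every real, square integrable, ergodic series. Take two modules with constant predictions $a+1$ and $a-1$, equal priors, $C_1=C_2$ and $\sigma_1^2=\sigma_2^2=2$. Then

$$\log\frac{p_t^1}{p_t^2}=\sum_{s=1}^t(y_s-a),\qquad D_2-D_1=2(Ey_1-a).$$

By (4), with probability 1 the sum tends to $+\infty$ for every rational $a<Ey_1$ and to $-\infty$ for every rational $a>Ey_1$. Therefore $t^{-1}\sum_{s\le t}y_s\to Ey_1$.

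So a proof of Theorem 1 that quotes the ergodic theorem leaves the substance to the citation. The proof in the Appendix includes that substance.

### 6.2 The Running Minimum

Up to the ratio of the priors, the odds of a worse module against a best one are $e^{-S_t}$, where $S_t$ is a sum of ergodic increments with positive mean.

The closest earlier argument is that of Fitzsimmons (2021), which responds to Curien (2021) and credits a similar argument to B. Delyon. It takes expectations in Garsia's recursion for $J_n=\min(S_1,\dots,S_n)$, bounds $EJ_n^+$ from below, and concludes that $\inf_tS_t>-\infty$. This only bounds the odds. To make them vanish, one must choose a small $c>0$, apply the result to $S_t-ct$, and deduce linear growth of $S_t$.

The present proof uses $V_n=\sum_{t\le n}e^{-S_t}$, for which $-\log V_n$ is a smoothed version of $J_n$. Both arguments cancel two expectations by stationarity, pass to a limit and use one invariant event. Here those steps finish the proof, because boundedness of $V_n$ already forces $e^{-S_t}\to0$. The running minimum, its positive part and the entire second stage are removed. The saving over this route is necessarily short in lines. Compared with KP, the proof dispenses with the ergodic theorem itself, as well as the $t$-th roots and the $\epsilon$ estimate.

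### 6.3 Related Ideas

The series $\sum_te^{-S_t}$ and its recursion are classical in the theory of perpetuities (Brandt, 1986; Goldie & Maller, 2000). There, convergence under the present hypothesis is ordinarily deduced from the ergodic theorem or the strong law. With time reversed, the recursion is that of the Shiryaev–Roberts statistic (Shiryaev, 1963; Roberts, 1966). Cancellation of expected logarithms by stationarity also occurs for survival probabilities of branching processes in random environments (Athreya & Karlin, 1971). What is contributed here is the combination of these devices into a direct convergence proof, which I have not seen elsewhere.

## 7 Conclusions

1. PREMONN convergence follows from a single inequality for the summed odds, together with dominated convergence and the definition of ergodicity.
2. No hypothesis is added to those of KP, and their exponential rate is retained.
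3. For normalized Gaussian likelihoods with unequal variances, the selected modules are those that minimize $E|e_t^k|^2/\sigma_k^2+2\log\sigma_k$ in the scalar case.

## A Appendix

**Proof of Theorem 1:** Fix $k\in\mathcal K_1$ and $l\in\mathcal K_0$, and put $X_t=\lambda_t^k-\lambda_t^l$. Then $X_{t+1}=X_t\circ T$. By **A1**–**A3**, $X_1$ is integrable, and $EX_1=(D_k-D_l)/2>0$. By (1) and **A4**,

$$\frac{p_t^k}{p_t^l}=\frac{p_0^k}{p_0^l}\,e^{-(X_1+\dots+X_t)}. \tag{6}$$

Let $V_n=\sum_{t=1}^n e^{-(X_1+\dots+X_t)}$ for $n\ge1$. Factoring out $e^{-X_1}$ gives

$$e^{-X_1}\le V_n\le V_{n+1}=e^{-X_1}\,(1+V_n\circ T). \tag{7}$$

Put $G_n=\log(1+V_n)$. Since $\log(1+1/V_n)=G_n-\log V_n$, the two bounds on $V_n$ in (7) yield

$$X_1+G_n-G_n\circ T\ \le\ \log\Big(1+\frac1{V_n}\Big)\ \le\ \log(1+e^{X_1}). \tag{8}$$

All terms are integrable, because $0\le G_n\le\log(n+1)+\sum_{t\le n}|X_t|$ and $0\le\log(1+e^{X_1})\le\log2+|X_1|$. As $T$ preserves probability, $E(G_n\circ T)=EG_n$. Hence

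$$0<EX_1\le E\log\Big(1+\frac1{V_n}\Big)\qquad\text{for every }n. \tag{9}$$

By the equality in (7), the event $\{V_n\to\infty\}$ is invariant, so its probability is 0 or 1. If it were 1, the right side of (9) would tend to 0 by dominated convergence, using the upper bound in (8). This contradicts (9). So the increasing sequence $V_n$ is bounded with probability 1. The ratios (6) are therefore summable, which proves (4).

Finally, $p_t^k\le p_t^k/p_t^l\to0$ for each of the finitely many $k\in\mathcal K_1$. Since the posteriors sum to 1, (5) follows. •

**Proof of Theorem 2:** Under **B1**, the stationary solution is $y_t=\sum_{j\ge0}\psi_jw_{t-j}$, where $\sum_j\psi_jz^j=(1-a_1z-\dots-a_Nz^N)^{-1}$ and $\sum_j|\psi_j|<\infty$ (Brockwell & Davis, 1991, Section 3.1). Thus $y_t$ and $y_t^k$ are square integrable, and $w_t$ is independent of $Y_t$.

An invariant event of the series $y_t$ determines an invariant event $B$ of the i.i.d. sequence $w_t$. Approximate $B$ in probability by an event depending on finitely many $w_t$. A distant shift of that event is independent of it and approximates $B$ equally well. Hence $Prob(B)=Prob(B)^2$, and $y_t$ is ergodic. So **A1**–**A4** hold.

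Since $e_t^k=(A-A_k)'Y_t+w_t$,

$$E|e_t^k|^2=(A-A_k)'R(A-A_k)+Ew_t^2 .$$

By **B3**, the minimizers of $D_k$ are those of $(A-A_k)'R(A-A_k)$. Theorem 1 now applies. •

**Proof of Theorem 3:** By **C1**–**C3**, the losses $F(e_t^k)$ are bounded. For $k\in\mathcal K_1$ and $l\in\mathcal K_0$, the differences $X_t=F(e_t^k)-F(e_t^l)$ are therefore integrable, with $X_{t+1}=X_t\circ T$ and $EX_1>0$. By **C4**, the proof of Theorem 1 applies unchanged from (6) onward. •

## References

Athreya, K.B. & Karlin, S. (1971). On branching processes with random environments: I: Extinction probabilities. *Annals of Mathematical Statistics*, **42**, 1499-1520.

Berk, R.H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, **37**, 51-58.

Birkhoff, G.D. (1931). Proof of the ergodic theorem. *Proc. Nat. Acad. Sci. USA*, **17**, 656-660.

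Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Advances in Applied Probability*, **18**, 211-220.

Brockwell, P.J. & Davis, R.A. (1991). *Time Series: Theory and Methods*, 2nd ed. New York: Springer.

Chin, C.W. (2022). A mass transport proof of the ergodic theorem. arXiv:2203.09687.

Curien, N. (2021). Yet another proof of the strong law of large numbers. arXiv:2109.04315.

Fitzsimmons, P.J. (2021). On a proof of the strong law of large numbers. arXiv:2111.05766.

Garsia, A.M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, **14**, 381-382.

Goldie, C.M. & Maller, R.A. (2000). Stability of perpetuities. *Annals of Probability*, **28**, 1195-1218.

Hilborn, C.G. & Lainiotis, D.G. (1969). Optimal estimation in the presence of unknown parameters. *IEEE Trans. on Systems Science and Cybernetics*, **5**, 38-43.

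Katok, A. & Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge: Cambridge University Press.

Katznelson, Y. & Weiss, B. (1982). A simple proof of some ergodic theorems. *Israel Journal of Mathematics*, **42**, 291-296.

Keane, M. & Petersen, K. (2006). Easy and nearly simultaneous proofs of the Ergodic Theorem and Maximal Ergodic Theorem. *IMS Lecture Notes–Monograph Series*, **48**, 248-251.

Kehagias, Ath. & Petridis, V. (1997). Predictive modular neural networks for time series classification. *Neural Networks*, **10**, 31-49.

Roberts, S.W. (1966). A comparison of some control chart procedures. *Technometrics*, **8**, 411-430.

Shalizi, C.R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics*, **3**, 1039-1074.

Shiryaev, A.N. (1963). On optimum methods in quickest detection problems. *Theory of Probability and Its Applications*, **8**, 22-46.
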